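# The Cost of Hindsight in a Market That Forgets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ordentlich and Cover showed that, with $m$ assets and $n$ trading days, matching one dollar invested in the best constant rebalanced portfolio in hindsight requires capital of order $n^{(m-1)/2}$. We determine the order of this cost when the market is a random process of limited memory and the investor may fall short with probability $\delta$. The size of the returns is unrestricted.

For fixed $m$, memory $\tau\ge2$ (measured by uniform mixing coefficients) and $\delta\le1/4$, the worst-case cost is of order $\min\{n,\tau\log(1/\delta)\}^{(m-1)/2}$. The strategy uses only the average one-day distribution of returns, while the lower bound applies to an investor who knows the entire law. For $\delta\le4^{-(m-1)}$ the bounds agree within a factor $C^m$. For absolutely regular markets with fixed $m$ and fixed $\delta\le1/20$, we find the order of the cost for every mixing rate. If the days are identically distributed, a record of $n$ earlier days can replace knowledge of the distribution in the bounded-memory result.

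**Key words:** Universal portfolio, hindsight allocation option, quantile hedging, mixing, equilibrium measure.

## 1 Introduction

An investor who is to be judged against the best constant rebalanced portfolio in hindsight needs a head start. Ordentlich and Cover (1998) computed its size exactly. With $m$ assets and $n$ days, an initial capital of $1/V_n$, which is of order $n^{(m-1)/2}$, is necessary and sufficient to finish with at least the hindsight wealth $S_n^*$ on every price sequence. They expected realistic markets to be more favorable. Yet their prices for the hindsight allocation option, which pays $S_n^*$, still grow like $\sqrt n$ in the two-asset binomial and Black–Scholes models. Lower volatility improves only the constant.

Two concessions might lower the order of the cost: telling the investor the law of the market, and allowing a small probability $\delta$ of failure. The game-theoretic part of their paper shows that even both together do not suffice. Nature has a mixed strategy that it can announce in advance and that holds every investor to the expected ratio $V_n$.

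That mixed strategy never forgets. Its first days remain informative about its last days, however long the horizon. We show that the growth of the cost comes from this persistence. If the market has memory $\tau\ge 2$, then for fixed $m$ and $\delta\le1/4$ the worst-case cost is of order

$$
n_{\rm eff}^{(m-1)/2},\qquad n_{\rm eff}=\min\{n,\ \tau\log(1/\delta)\}. \tag{1}
$$

The formula of Ordentlich and Cover thus survives, with the horizon replaced by the time the market takes to forget. No stationarity or moment condition is needed, and prices may fall to zero. The investor needs only the average one-day distribution of returns. Knowing the dynamics as well cannot improve the worst-case order.

The same principle governs markets that forget in a weaker sense. Suppose the coefficients of absolute regularity are at most $\bar\beta(l)$. For fixed $m$ and fixed small $\delta$, the effective horizon is then the first $l$ with $n\bar\beta(l)\le l$. Geometric mixing gives a cost of order $(\log n)^{(m-1)/2}$, and the rate $l^{-a}$ gives $n^{(m-1)/(2+2a)}$.

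The proof has two parts. First, with high probability the hindsight optimum lies in a convex set of portfolios whose size, in a suitable sense, is proportional to the memory. Second, spreading the initial wealth over that set according to its equilibrium measure costs only the $(m-1)/2$ power of this size, however many days there are.

Weighted universal portfolios are due to Cover (1991), and the Dirichlet(1/2) weighting to Cover and Ordentlich (1996). Jamshidian (1992) and Garivaltis (2018) treat diffusion markets. Hazan and Kale (2015) replace the horizon by the quadratic variation when price relatives are bounded below. All these costs grow with $n$ in a nondegenerate stationary market. Hedging with a prescribed probability of success was studied by Föllmer and Leukert (1999).

The closest horizon-free results concern the ratio of $S_n^*$ to the log-optimal wealth. Agrawal (2020) and Guo and Richardson (2021) bound its fractional moments in an i.i.d. horse race. Ming, Ramdas, Shen, Wang and Waudby-Smith (2026) bound its tail for cash and one unfavorable asset. They assume independence, or a condition that they call co-validity, and show that their inequality fails under sequential dependence. In online learning from mixing data, the mixing time usually enters as a multiplicative factor; see Agarwal and Duchi (2013). By (1), it enters the loss in log wealth only through $\frac{m-1}2\log\tau$. We know of no earlier determination of the cost of hindsight as a function of dependence.

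Section 2 contains the definitions. Section 3 proves (1). Section 4 treats absolutely regular markets, and Section 5 treats an unknown distribution.

## 2 Notation and definitions

Put $d=m-1\ge1$. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

A price-relative vector is a nonzero $\mathbf x\in\mathbb R_+^m$. A day is *flat* if $\mathbf x=(1,\dots,1)^t$, and it is a *horse race* if $\mathbf x$ is a unit coordinate vector. Let $\mathcal B$ be the simplex of portfolios, and put

$$
S_n(\mathbf b)=\prod_{i=1}^n\mathbf b^t\mathbf x_i,\qquad S_n^*=\max_{\mathbf b\in\mathcal B}S_n(\mathbf b)=S_n(\mathbf b^*).
$$

A strategy chooses each day's portfolio from the earlier price relatives, and $\hat S_n$ denotes its wealth from one dollar. Dividing the dollar among several strategies gives another strategy. In particular, a probability measure $\mu$ on $\mathcal B$ gives the *$\mu$-weighted portfolio*, with $\hat S_n=\int S_n\,d\mu$.

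The max-min ratio of Ordentlich and Cover for $k$ days is given by the sum of Shtarkov (1987):

$$
\frac1{V_k}=\sum_{k_1+\dots+k_m=k}\binom{k}{k_1,\dots,k_m}\prod_{j}\Big(\frac{k_j}k\Big)^{k_j}. \tag{2}
$$

Nature's optimal law $w_k$ gives probability $V_kS_k^*$ to each sequence of $k$ horse races. The wealths of any strategy on these sequences sum to one, so

$$
E_{w_k}\big[\hat S_k/S_k^*\big]=V_k. \tag{3}
$$

A *market* is a law $P$ for random price relatives $\mathbf X_1,\dots,\mathbf X_n$. Let $\mathcal F_i=\sigma(\mathbf X_1,\dots,\mathbf X_i)$. Total variation distance is normalized to lie in $[0,1]$.

**Definition 1** *The cost of hindsight at risk $\delta$, written $H(P,\delta)$, is the infimum of the numbers $H$ for which some strategy has $P(H\hat S_n\ge S_n^*)\ge1-\delta$.*

**Definition 2** *Let $\phi(k)$ be the least number such that, whenever $i+k\le j\le n$, the law of $\mathbf X_j$ given $\mathcal F_i$ is almost surely within total variation $\phi(k)$ of the law of $\mathbf X_j$. The memory of the market is*

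$$
1+\sum_{k=1}^{n-1}\sqrt{\phi(k)}.
$$

The sum is that of Ibragimov (1962), except that only one future day is tested at a time. Every market has memory at most $n$, and independent days have memory $1$. A hidden Markov market has memory at most $2L$ if the $L$-step transition laws from any two states are within $1/4$ of each other.

## 3 Markets of bounded memory

Let $H_n(\tau,\delta)$ be the supremum of $H(P,\delta)$ over markets with $m$ assets, $n$ days and memory at most $\tau$.

**Theorem 1 (Effective horizon)**

*(a) For $\tau\ge1$ and $0<\delta<1$,*

$$
H_n(\tau,\delta)\le\left[C\left(1+\frac{\min\{n,\ \tau(d+\log(1/\delta))\}}d\right)\right]^{d/2}.
$$

*This capital suffices for a $\mu$-weighted portfolio in which $\mu$ depends only on $n$, $\tau$, $\delta$ and the average of the laws of the $\mathbf X_i$.*

*(b) For $\tau\ge2$ and $0<\delta\le1/4$, with $k=\min\{n,\lceil\frac16\tau\log(1/\delta)\rceil\}$,*

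$$
H_n(\tau,\delta)\ge\frac1{2V_k}\ge\left[c\left(1+\frac{\min\{n,\ \tau\log(1/\delta)\}}d\right)\right]^{d/2}.
$$

**Remark:** In the range of (b) the two bounds differ by a factor of at most $(Cd)^{d/2}$, which gives (1). When $\delta\le4^{-d}$ they differ by at most $C^d$. The cost per degree of freedom, $H_n^{1/d}$, is then determined within an absolute constant, simultaneously in $m$, $n$, $\tau$ and $\delta$.

Simpler strategies do not achieve this bound. Take $m=2$ and an integer $\tau\le n$. Let a fair coin choose one horse to win each of the first $\tau$ days, and let the remaining days be flat. Any single constant rebalanced portfolio earns at most $2^{-\tau}S_n^*$ with probability at least $1/2$. The uniformly weighted portfolio earns $S_n^*/(\tau+1)$, so its exponent is twice too large. The Dirichlet(1/2) weighting does well in this example, but it loses a factor of order $\sqrt n$ in an i.i.d. fair horse race, where $\tau=1$.

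We begin the proof with a measure of the size of a set of portfolios. Write

$$
\theta(\mathbf a,\mathbf b;\mathbf x)=\frac{\mathbf b^t\mathbf x-\mathbf a^t\mathbf x}{\mathbf b^t\mathbf x+\mathbf a^t\mathbf x}\in[-1,1].
$$

This function is antisymmetric, convex in $\mathbf a$ and concave in $\mathbf b$. Bounded ratios of this kind were used for convex statistical models by van de Geer (1993). If at most one of three portfolios has zero return, the addition formula for $\tanh$ gives

$$
\theta(\mathbf a,\mathbf c)=\theta(\mathbf a,\mathbf b)+\theta(\mathbf b,\mathbf c)-\theta(\mathbf a,\mathbf b)\,\theta(\mathbf b,\mathbf c)\,\theta(\mathbf a,\mathbf c). \tag{4}
$$

Every finite measure $\nu$ on price relatives has a log-optimal portfolio $\mathbf b_\nu$. It satisfies $\mathbf b_\nu^t\mathbf x>0$ almost everywhere, and

$$
\int\Big(\frac{\mathbf b^t\mathbf x}{\mathbf b_\nu^t\mathbf x}-1\Big)d\nu\le0\qquad(\mathbf b\in\mathcal B). \tag{5}
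$$

No moment condition is needed, because $\mathbf x$ may first be divided by the sum of its components (Algoet and Cover (1988)).

For $\mathbf y\in\mathbb C^m$ let $u_{\mathbf y}=\mathbf y^t\mathbf x/\mathbf b_\nu^t\mathbf x$, and let $\psi(u)=|u|^2/(2+|u|)$. Define

$$
D_\nu(\mathbf b)=\int\theta(\mathbf b,\mathbf b_\nu;\mathbf x)\,d\nu,\qquad
N_\nu(\mathbf y)=\Big|\int u_{\mathbf y}\,d\nu\Big|+\int\psi(u_{\mathbf y})\,d\nu .
$$

The function $D_\nu$ is convex and continuous on $\mathcal B$, and it vanishes at $\mathbf b_\nu$.

**Lemma 1** *The following hold.*

*(a) $N_\nu(\lambda\mathbf y)\le\max(|\lambda|,|\lambda|^2)N_\nu(\mathbf y)$, and $N_\nu(\mathbf y_1+\dots+\mathbf y_q)\le q\sum_jN_\nu(\mathbf y_j)$.*

*(b) For $\mathbf b\in\mathcal B$,*

$$
N_\nu(\mathbf b-\mathbf b_\nu)\le2D_\nu(\mathbf b)\le3N_\nu(\mathbf b-\mathbf b_\nu),\qquad
\int\theta(\mathbf b,\mathbf b_\nu;\mathbf x)^2d\nu\le2D_\nu(\mathbf b).
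$$

*(c) Let $\epsilon=1/50$. If $\mathbf b,\mathbf b'\in\mathcal B$ and $\mathbf b''=(1-\epsilon)\mathbf b'+\epsilon\mathbf b$, then*

$$
D_\nu(\mathbf b')\le7\big(D_\nu(\mathbf b'')+\epsilon D_\nu(\mathbf b)\big).
$$

**Proof:** The function $\psi$ is convex, vanishes at $0$, and satisfies $\psi(\lambda u)\le|\lambda|^2\psi(u)$ for $|\lambda|\ge1$. This gives (a).

For (b), put $u=u_{\mathbf b-\mathbf b_\nu}\ge-1$. Then $\theta(\mathbf b,\mathbf b_\nu)=-u/(2+u)$, so

$$
2D_\nu(\mathbf b)=-\int u\,d\nu+\int\frac{u^2}{2+u}\,d\nu.
$$

The first term is nonnegative by (5). The second integrand lies between $\psi(u)$ and $3\psi(u)$, and it is at least $\theta^2$.

For (c), write $(1-\epsilon)(\mathbf b'-\mathbf b_\nu)=(\mathbf b''-\mathbf b_\nu)-\epsilon(\mathbf b-\mathbf b_\nu)$. Parts (a) and (b) give the inequality with the constant $6/(1-\epsilon)^2<7$. $\Box$

Two measures will be used. For the counting measure of the observed days we write $\mathbf b^*$, $D^*$ and $N^*$. For the sum of the laws of the $\mathbf X_i$ we write $\bar{\mathbf b}$ and $D$.

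### 3.1 An individual-sequence bound

Identify the affine hull of $\mathcal B$ with $\mathbb R^d\subset\mathbb C^d$. A *convex body* is a compact convex subset of $\mathbb R^d$ with nonempty interior. Its Siciak extremal function is

$$
U_K(\mathbf z)=\sup\{v(\mathbf z):\ v\text{ plurisubharmonic},\ v\le\log^+|\cdot|+O(1),\ v\le0\text{ on }K\}.
$$

We use three standard facts, all of which are in Klimek (1991).

**(P1)** The function $U_K$ is continuous, plurisubharmonic and nonnegative. It vanishes on $K$ and tends to infinity at infinity. The *equilibrium measure* $\mu_K=(2\pi)^{-d}(dd^cU_K)^d$ is a probability measure on $K$.

**(P2)** For a simplex of any dimension, in barycentric coordinates, $U(\zeta)=\cosh^{-1}\sum_j|\zeta_j|$ (Baran (1988)). Also, directly from the definition, $U_{K'}(A\mathbf z)\le U_K(\mathbf z)$ whenever an affine map $A$ sends $K$ into $K'$.

**(P3)** Let $v_1,v_2$ be plurisubharmonic on a bounded open set $\Omega$ and continuous on its closure. Then $(dd^c(v_1+v_2))^d\ge(dd^cv_2)^d$. If $v_1\ge v_2$ on $\partial\Omega$, the comparison principle of Bedford and Taylor (1982) gives

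$$
\int_{\{v_1<v_2\}}(dd^cv_2)^d\le\int_{\{v_1<v_2\}}(dd^cv_1)^d .
$$

For $K=\mathcal B$, the equilibrium measure is the Dirichlet(1/2) distribution (Baran (1995)). The next theorem extends the bound of Cover and Ordentlich (1996), up to a factor $C^d$, to every convex body of portfolios. It also replaces the number of days by the size of the body.

**Theorem 2** *Let $K\subset\mathcal B$ be a convex body. For every $n$ and every market sequence with $\mathbf b^*\in K$,*

$$
\int S_n\,d\mu_K\ \ge\ S_n^*\left[C\Big(1+\frac{\max_KD^*}{d}\Big)\right]^{-d/2}.
$$

The proof needs a description of the complex points near $K$. It is an elementary relative of the description of $U_K$ by inscribed ellipses in Burns, Levenberg and Ma'u (2005).

**Lemma 2** *Let $0<s\le1$, and let $\mathbf z=\boldsymbol\xi+\mathrm i\boldsymbol\eta$ satisfy $U_K(\mathbf z)\le\sqrt s$. There is a point $\mathbf p\in K$ such that*

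$$
|f(\mathbf z)|-f(\boldsymbol\xi)\le sf(\mathbf p) \tag{6}
$$

*for every real affine function $f$ that is nonnegative on $K$. Moreover, $K$ contains the points*

$$
\mathbf a=\frac{\boldsymbol\xi+s\mathbf p}{1+s},\qquad
\mathbf b_\pm=\frac{\mathbf a+s\mathbf p\pm\boldsymbol\eta}{1+s},\qquad
\mathbf p_\pm=\frac{\mathbf a+\mathbf p}2\pm\frac{\boldsymbol\eta}{2\sqrt s}.
$$

**Proof:** Take such functions $f_1,\dots,f_q$ and a number $M>\max_K\sum_jf_j$. Put $f_0=M-\sum_{j\ge1}f_j$. The map $(f_0,\dots,f_q)/M$ sends $K$ into a simplex, so (P2) gives

$$
\sum_{j\ge0}|f_j(\mathbf z)|\le M\cosh\sqrt s\le M(1+s).
$$

Subtract $\sum_{j\ge0}f_j(\boldsymbol\xi)=M$, drop the nonnegative term with $j=0$, and let $M$ decrease. This gives

$$
\sum_{j\ge1}\big(|f_j(\mathbf z)|-f_j(\boldsymbol\xi)\big)\le s\max_K\sum_{j\ge1}f_j .
$$

The same inequality holds with nonnegative weights on the $f_j$. By the minimax theorem, a single $\mathbf p\in K$ satisfies (6) for $f_1,\dots,f_q$. By compactness, a single $\mathbf p$ serves for all $f$.

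Inequality (6) says that $|f(\mathbf z)|\le(1+s)f(\mathbf a)$. Hence $f(\mathbf a)\ge0$, and

$$
(\operatorname{Im}f(\mathbf z))^2=\big(|f(\mathbf z)|-f(\boldsymbol\xi)\big)\big(|f(\mathbf z)|+f(\boldsymbol\xi)\big)\le4sf(\mathbf p)f(\mathbf a).
$$

Thus $|\operatorname{Im}f(\mathbf z)|$ is at most $f(\mathbf a)+sf(\mathbf p)$, and also at most $\sqrt s\,(f(\mathbf a)+f(\mathbf p))$. Every such $f$ is therefore nonnegative at the five points, so they lie in $K$. $\Box$

**Proof of Theorem 2:** Put

$$
G=d+2\max_KD^*,\qquad\kappa=d/278,\qquad s=\kappa/G,\qquad\Omega=\{U_K<\sqrt s\}.
$$

By Lemma 1(b), $N^*(\mathbf b-\mathbf b^*)\le G$ on $K$. Define

$$
f_i(\mathbf z)=\frac{\mathbf z^t\mathbf x_i}{\mathbf b^{*t}\mathbf x_i},\qquad u_i=f_i-1,\qquad
\ell=-\sum_iu_i,\qquad h=\sum_i\log|f_i| .
$$

The affine functions $f_i$ and $\ell$ are nonnegative on $K$, the latter by (5). The function $h$ is plurisubharmonic and equals $\log(S_n/S_n^*)$ on $K$. The set

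$$
K_0=\{\mathbf b\in K:\ h(\mathbf b)\ge-\kappa\}
$$

is closed and convex and contains all points of $K$ near $\mathbf b^*$. It is therefore a convex body.

In Steps 1 and 2 we fix $\mathbf z\in\overline\Omega$, take the points of Lemma 2, and write $N^*(\mathbf z-\mathbf b^*)=M\kappa$.

*Step 1. We show that*

$$
h(\mathbf z)\le270\kappa-\tfrac12M\kappa. \tag{7}
$$

Let $e_i=|f_i(\mathbf z)|-f_i(\boldsymbol\xi)$. Let $\rho_i$ be the largest value of $|u_i|$ at the four points $\mathbf a,\mathbf p,\mathbf p_+,\mathbf p_-$.

If $\rho_i\ge1/4$, then (6) gives $e_i\le s(1+\rho_i)\le45s\,\psi(\rho_i)$. If $\rho_i<1/4$, then

$$
f_i(\boldsymbol\xi)=(1+s)f_i(\mathbf a)-sf_i(\mathbf p)\ge\tfrac14,\qquad
|\operatorname{Im}f_i(\mathbf z)|=\sqrt s\,|u_i(\mathbf p_+)-u_i(\mathbf p_-)|\le2\sqrt s\,\rho_i .
$$

In this case $e_i\le(\operatorname{Im}f_i(\mathbf z))^2/(2f_i(\boldsymbol\xi))\le8s\rho_i^2\le45s\,\psi(\rho_i)$.

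Sum over $i$, and apply (6) also to $\ell$. Since $N^*(\cdot-\mathbf b^*)\le G$ at each of the four points,

$$
W:=\sum_ie_i+|\ell(\mathbf z)|-\ell(\boldsymbol\xi)\le45s\cdot4G=180\kappa .
$$

We may assume that $h(\mathbf z)$ is finite. With all functions evaluated at $\mathbf z$, put $\Phi=\sum_i(|f_i|-1-\log|f_i|)$. Then $h=W-\Phi-|\ell|$. We have $|u_i|^2=(|f_i|-1)^2+2e_i$ and $2+|u_i|\ge\max(2,1+|f_i|)$. Therefore

$$
\psi(u_i)\le\frac{(|f_i|-1)^2}{1+|f_i|}+e_i\le2\big(\sqrt{|f_i|}-1\big)^2+e_i\le2\big(|f_i|-1-\log|f_i|\big)+e_i .
$$

It follows that $M\kappa\le|\ell|+2\Phi+W\le3W-2h$, which proves (7).

*Step 2. We show that*

$$
U_{K_0}(\mathbf z)\le6+M. \tag{8}
$$

Both $N^*(\boldsymbol\xi-\mathbf b^*)$ and $N^*(\boldsymbol\eta)$ are at most $M\kappa$, and $N^*(s(\mathbf p-\mathbf b^*))\le sG=\kappa$. Lemma 1(a) then gives

$$
N^*(\mathbf a-\mathbf b^*)\le2(M+1)\kappa,\qquad N^*(\mathbf b_\pm-\mathbf b^*)\le9(M+1)\kappa .
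$$

For $0<\gamma\le1/2$ and $u\ge-1$,

$$
\gamma u-\log(1+\gamma u)\le\frac{\gamma^2u^2}{1+\gamma u}\le\frac{\gamma u^2}{2+u}\le3\gamma\psi(u).
$$

Hence $h(\mathbf b^*+\gamma(\mathbf b-\mathbf b^*))\ge-3\gamma N^*(\mathbf b-\mathbf b^*)$ for $\mathbf b\in K$. Take $\gamma=1/(27(M+1))$. Contraction toward $\mathbf b^*$ by the factor $\gamma$ then sends $\mathbf a,\mathbf b_+,\mathbf b_-$ into $K_0$.

By the definitions in Lemma 2,

$$
\mathbf z=(2+s)\mathbf a-\tfrac{1+s}2\big[(1-\mathrm i)\mathbf b_++(1+\mathrm i)\mathbf b_-\big].
$$

The three coefficients sum to $1$, and their moduli sum to less than $6$. So $\mathbf z$ is a complex affine combination of $\mathbf b^*$ and the three contracted points, with coefficients whose moduli sum to at most $7/\gamma$. By (P2),

$$
U_{K_0}(\mathbf z)\le\log(14/\gamma)=\log\big(378(M+1)\big)\le6+M .
$$

*Step 3. Comparison.* Put

$$
v_1=\frac{274\kappa}{\sqrt s}\,U_K,\qquad v_2=\max(h,-A)+\frac\kappa4U_{K_0}+2\kappa .
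$$

Here $A$ is so large that $v_2<0$ at every point of $\overline\Omega$ where $h\le-A$. At the other points of $\overline\Omega$, (7) and (8) give

$$
v_2\le\tfrac12h+139\kappa\le274\kappa .
$$

Thus $v_1\ge v_2$ on $\partial\Omega$. The set $\{v_1<v_2\}$ contains $K_0$, and its intersection with $K$ lies in $\{h\ge-278\kappa\}=\{h\ge-d\}$. By (P1) and (P3),

$$
\Big(\frac\kappa4\Big)^d\le\Big(\frac{274\kappa}{\sqrt s}\Big)^d\mu_K\{h\ge-d\}.
$$

Consequently $\int S_n\,d\mu_K\ge S_n^*\,e^{-d}(\sqrt s/1096)^d$. Since $1/s=278G/d$, the theorem follows. $\Box$

### 3.2 Location of the best portfolio

Memory enters through one concentration inequality, in which it must appear to the first power. The proof combines the martingale approximation of Gordin (1969), the covariance inequality of Ibragimov (1962) and the moment argument of Khas'minskii (1959).

**Lemma 3** *Suppose the memory is at most $\tau$. Let $g_i=g(\mathbf X_i)$, where $g$ is measurable and $|g|\le1$. If $v\ge\max(\tau,\sum_iEg_i^2)$, then*

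$$
E\exp\Big(\lambda\sum_i(g_i-Eg_i)\Big)\le\exp(440\lambda^2\tau v)\qquad\text{for }|\lambda|\le\frac1{21\tau}. \tag{9}
$$

**Proof:** Let $R_i=\sum_{j>i}(E[g_j\mid\mathcal F_i]-Eg_j)$, so that $|R_i|\le2(\tau-1)$. The martingale

$$
Z_i=\sum_{j\le i}(g_j-Eg_j)+R_i
$$

starts at $0$ and ends at the sum in (9). Its increments satisfy $|\Delta_i|\le4\tau$.

Cut the days into intervals, closing each as soon as its sum of $Eg_j^2$ reaches $\tau$. There are at most $2v/\tau$ intervals, and each has sum at most $2\tau$.

Fix $i$ in an interval whose last day is $i_+$, and let a prime denote conditioning on $\mathcal F_i$. For $i<j<l$, let $P_1$ and $P_2$ be the laws of $\mathbf X_l$ given $\mathcal F_j$ and given $\mathcal F_i$. They are within total variation $2\phi(l-j)$. By the Cauchy–Schwarz inequality,

$$
\Big(\int g\,d(P_1-P_2)\Big)^2\le4\phi(l-j)\int g^2\,d(P_1+P_2).
$$

Applying $E'$ and using Cauchy–Schwarz again, we get

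$$
|\operatorname{Cov}'(g_j,g_l)|\le\sqrt{8\phi(l-j)\,E'g_j^2\,E'g_l^2}\le\sqrt{2\phi(l-j)}\,\big(E'g_j^2+E'g_l^2\big).
$$

Since $E'g_j^2\le Eg_j^2+\phi(j-i)$, it follows that

$$
\operatorname{Var}'\sum_{i<j\le i_+}g_j\le6\tau\sum_{i<j\le i_+}E'g_j^2\le18\tau^2 .
$$

Therefore

$$
E'\sum_{i\le j\le i_+}\Delta_j^2=\Delta_i^2+\operatorname{Var}'Z_{i_+}\le16\tau^2+(\sqrt{18}+2)^2\tau^2\le55\tau^2 .
$$

Let $Y$ be the sum of $\Delta_j^2$ over the interval. Then $Y^q\le q!\sum_{j_1\le\dots\le j_q}\Delta_{j_1}^2\cdots\Delta_{j_q}^2$. Summing out the indices from the last to the first shows that, given the days before the interval, $Y^q$ has expectation at most $q!(55\tau^2)^q$. The conditional expectation of $e^{4\lambda^2Y}$ is thus at most $(1-220\lambda^2\tau^2)^{-1}\le e^{440\lambda^2\tau^2}$. Multiplying over the intervals gives

$$
E\,e^{4\lambda^2\sum\Delta_j^2}\le e^{880\lambda^2\tau v}.
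$$

Finally, $e^{y-y^2}\le1+y$ for $|y|\le1/2$, so $E\,e^{2\lambda Z_n-4\lambda^2\sum\Delta_j^2}\le1$. The Cauchy–Schwarz inequality combines the last two bounds into (9). $\Box$

Define

$$
K_r=\{\mathbf b\in\mathcal B:D(\mathbf b)\le r\},\qquad
T(\mathbf b)=\sum_i\theta(\bar{\mathbf b},\mathbf b;\mathbf X_i),\qquad
r(\tau,\delta)=10^7\tau\big(6d+\log(1/\delta)\big).
$$

For $r>0$ the set $K_r$ is a convex body. The random function $T$ is concave, with $T(\bar{\mathbf b})=0$ and $ET=-D$.

**Lemma 4** *Suppose the conclusion of Lemma 3 holds with some $\tau\ge1$, and let $r\ge r(\tau,\delta)$. With probability at least $1-\delta$,*

*(i) $T(\mathbf b)\le-r/13$ whenever $D(\mathbf b)=r$;*

*(ii) $\mathbf b^*\in K_r$;*

*(iii) $D^*\le45r$ on $K_r$.*

**Proof:** We pass from pointwise to uniform bounds by shrinking $K_r$ toward a point, as Blum and Kalai (1999) do with the simplex.

Put $Q(\mathbf b)=\sum_i\theta(\bar{\mathbf b},\mathbf b;\mathbf X_i)^2$ and $\epsilon=1/50$. By Lemma 1(b), $EQ\le2r$ on $K_r$. Call $\mathbf b\in K_r$ *good* if

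$$
|T(\mathbf b)+D(\mathbf b)|\le\epsilon r\qquad\text{and}\qquad Q(\mathbf b)\le(2+\epsilon)r .
$$

Apply (9) to $g=\theta$ and to $g=\theta^2$, with $v=2r$ and $|\lambda|=1/(88000\tau)$. A fixed $\mathbf b$ then fails to be good with probability at most $4e^{-r/(10^7\tau)}$. By Fubini's theorem and Markov's inequality, the points that are not good occupy less than a fraction $\epsilon^d/2$ of the volume of $K_r$, except with probability at most

$$
8\cdot50^de^{-r/(10^7\tau)}\le\delta .
$$

We work outside this exceptional event.

Fix any $\mathbf b'\in K_r$. The map $\mathbf b\mapsto\mathbf b''=(1-\epsilon)\mathbf b'+\epsilon\mathbf b$ sends $K_r$ into itself and multiplies volumes by $\epsilon^d$. So there is a $\mathbf b$ for which both $\mathbf b$ and $\mathbf b''$ are good. By concavity,

$$
(1-\epsilon)T(\mathbf b')\le T(\mathbf b'')-\epsilon T(\mathbf b)\le-D(\mathbf b'')+\epsilon(2+\epsilon)r . \tag{10}
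$$

In particular $T\le r/20$ throughout $K_r$. If $D(\mathbf b')=r$, Lemma 1(c) gives $D(\mathbf b'')\ge r/7-\epsilon r$, and (10) yields (i).

Since $T(\mathbf b^*)=D^*(\bar{\mathbf b})\ge0$, the concave function $T$ is nonnegative on the segment from $\bar{\mathbf b}$ to $\mathbf b^*$. By (i), this segment does not meet $\{D=r\}$. This proves (ii).

Next apply (4) to $\mathbf b,\bar{\mathbf b},\mathbf b^*$, and bound the triple product by $\theta(\bar{\mathbf b},\mathbf b)^2+\frac14\theta(\mathbf b,\mathbf b^*)^2$. Summing over the days and using Lemma 1(b), we obtain

$$
D^*(\mathbf b)\le T(\mathbf b^*)-T(\mathbf b)+Q(\mathbf b)+\tfrac12D^*(\mathbf b).
$$

At a good point this gives $D^*(\mathbf b)\le2(0.05+1.02+2.02)r=6.18r$. For arbitrary $\mathbf b'\in K_r$, choose good points $\mathbf b,\mathbf b''$ as above. Lemma 1(c), applied to $D^*$, gives $D^*(\mathbf b')\le7\cdot1.02\cdot6.18r\le45r$. $\Box$

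### 3.3 Proof of Theorem 1

*Upper bound.* Let $r=r(\tau,\delta)$, and use the $\mu_{K_r}$-weighted portfolio. By Lemmas 3 and 4 and Theorem 2, with probability at least $1-\delta$,

$$
\frac{S_n^*}{\hat S_n}\le\left[C\tau\Big(1+\frac{\log(1/\delta)}d\Big)\right]^{d/2}. \tag{11}
$$

Alternatively, use $\mu_{\mathcal B}$. Since $D^*\le n$, Theorem 2 then bounds the ratio by $[C(1+n/d)]^{d/2}$ on every sequence. The better of the two choices proves (a).

*Lower bound.* We use the following consequence of (3).

**Lemma 5** *Suppose there are disjoint events of total probability at least $2\delta$ with the following property. Conditionally on each event, a specified run of $k$ days has law $w_k$ and all other days are flat. Then $H(P,\delta)\ge1/(2V_k)$.*

**Proof:** Flat days change neither $\hat S_n$ nor $S_n^*$. By (3) and Markov's inequality, on each event the conditional probability that $H\hat S_n\ge S_n^*$ is at most $HV_k$. If $H<1/(2V_k)$, the probability of failure exceeds $\delta$. $\Box$

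Let $k$ be as in (b), and put $q=(1-1/\tau)^2$. Since $\tau\ge2$, we have $q\ge16^{-1/\tau}$. Draw $k$ horse races from $w_k$, and run the first on day 1. After each race, independently of everything else, continue with probability $q$. Once the races stop or are exhausted, all days are flat.

For $i\ge1$ and $j\ge i+l$, day $j$ is flat with probability at least $1-q^l$, both unconditionally and given $\mathcal F_i$. Hence $\phi(l)\le q^l$, and the memory is at most $1/(1-\sqrt q)=\tau$. All $k$ races are run with probability

$$
q^{k-1}\ge\delta^{(\log16)/6}\ge\sqrt\delta\ge2\delta .
$$

Lemma 5 now gives $H_n(\tau,\delta)\ge1/(2V_k)$.

It remains to estimate (2). We have $k!\ge\sqrt k\,(k/e)^k$ and $k_j!\le e\sqrt{k_j+1}\,(k_j/e)^{k_j}$. Also

$$
\prod_j(k_j+1)\le(1+k/m)^m\le2k(1+k/d)^d .
$$

So each term of (2) is at least $2^{-1/2}e^{-m}(1+k/d)^{-d/2}$. There are $\binom{k+d}d\ge(1+k/d)^d$ terms, and therefore

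$$
1/V_k\ge2^{-1/2}e^{-m}(1+k/d)^{d/2}. \tag{12}
$$

This proves (b). $\Box$

### 3.4 The game with logarithmic payoff

Theorem 3 of Ordentlich and Cover implies that unrestricted nature can force an expected loss in log wealth of $\log(1/V_n)$, even after revealing its law. With bounded memory, the horizon is again replaced by $\tau$.

**Theorem 3** *Let $\tau\ge1$ and $k=\min\{n,\lfloor\tau\rfloor\}$. With the supremum over markets of memory at most $\tau$ and the infimum over strategies,*

$$
\log\frac1{V_k}\ \le\ \sup_P\ \inf\ E\log\frac{S_n^*}{\hat S_n}\ \le\ \frac d2\log k+Cd .
$$

*For fixed $m$, both bounds are $\frac{m-1}2\log k+O(1)$.*

**Proof:** The law $w_k$ followed by flat days has memory at most $k$. Equation (3) and Jensen's inequality give the lower bound.

Every market under consideration has memory at most $\min(n,\tau)\le2k$. For $l=1,2,\dots$, invest the fraction $2^{-l}$ in the strategy of (11) for memory $2k$ and risk $e^{-l}$. With probability at least $1-e^{-l}$,

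$$
\log\frac{S_n^*}{\hat S_n}\le l\log2+\frac d2\log\big(Ck(1+l/d)\big)\le\frac d2\log(Ck)+2l .
$$

Summing these tail probabilities gives the upper bound. The last assertion follows from (12). $\Box$

**Remark:** Let $S_n^\circ>0$ satisfy $E[S_n(\mathbf b)/S_n^\circ]\le1$ for all $\mathbf b$. The wealth of the conditionally log-optimal investor is an example. Markov's inequality for $\hat S_n/S_n^\circ$ and (11) show that, with probability at least $1-2\delta$,

$$
\log\frac{S_n^*}{S_n^\circ}\le\log\frac1\delta+\frac d2\log\Big(C\tau\Big(1+\frac{\log(1/\delta)}d\Big)\Big).
$$

In statistical terms, this is a finite-sample bound for a maximized mixture likelihood ratio from dependent data, and it does not involve the sample size.

## 4 Absolutely regular markets

Definition 2 asks the market to forget every possible past. Many volatility models forget only a typical past (Carrasco and Chen (2002)). The appropriate coefficient for them is

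$$
\beta(l)=\max_iE\,\big\|\mathcal L(\mathbf X_{i+l},\dots,\mathbf X_n\mid\mathcal F_i)-\mathcal L(\mathbf X_{i+l},\dots,\mathbf X_n)\big\|_{\rm TV},
$$

where $\mathcal L$ denotes a law and $\beta(l)=0$ for $l\ge n$.

**Theorem 4** *Let $\bar\beta:\{1,2,\dots\}\to[0,1]$ be nonincreasing, and let $L$ be the least $l\ge1$ with $n\bar\beta(l)\le l$. For $0<\delta\le1/20$,*

$$
\frac1{2V_L}\ \le\ \sup_{P:\ \beta\le\bar\beta}H(P,\delta)\ \le\ \left[\frac{CL}\delta\Big(1+\frac{\log(1/\delta)}d\Big)\right]^{d/2}.
$$

*For fixed $m$ and $\delta$, the worst-case cost is therefore of order $L^{(m-1)/2}$.*

The following cases illustrate the theorem, for fixed $m$ and $\delta$.

| $\bar\beta(l)$ | Order of the cost |
|---|---|
| $1$ | $n^{(m-1)/2}$ |
| $l^{-a}$, $a>0$ | $n^{(m-1)/(2+2a)}$ |
| $e^{-l}$ | $(\log n)^{(m-1)/2}$ |
| $1$ for $l<l_0$, then $0$ | $\min(n,l_0)^{(m-1)/2}$ |

**Proof:** *Upper bound.* Cut the days into blocks of length $\tau=\lceil4L/\delta\rceil$, the last possibly shorter. We apply the coupling lemma of Berbee (1979) block by block. On an extended probability space, it gives a market $\tilde{\mathbf X}$ with three properties:

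- Each block has its original law.
- The odd blocks are independent, and so are the even blocks.
- Each block differs from the original with probability at most $\beta(\tau)$.

If there is only one block, take $\tilde{\mathbf X}=\mathbf X$. In either case the two markets differ with probability at most $(2n/\tau)\bar\beta(L)\le\delta/2$.

Let $g$ and $v$ be as in Lemma 3, and let $Y$ be the sum of $g(\tilde{\mathbf X}_i)$ over one block. Then $|Y-EY|\le2\tau$, and $EY^2$ is at most $\tau$ times the sum of $Eg_i^2$ over the block. Use $e^y\le1+y+y^2$ for $|y|\le1$ on each block, and the Cauchy–Schwarz inequality between the odd and the even blocks. For $|\lambda|\le1/(4\tau)$, this bounds the left side of (9) by $e^{2\lambda^2\tau v}$.

Lemma 4 therefore applies to $\tilde{\mathbf X}$, which has the same one-day laws as $\mathbf X$. So (11) holds for $\tilde{\mathbf X}$ at risk $\delta/2$, and the upper bound follows.

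*Lower bound.* If $L=1$, apply Lemma 5 to $w_1$ followed by flat days. Otherwise $2\le L\le n$. Form $J=\lfloor n/L\rfloor$ disjoint runs of $L$ days. Independently, each run is active with probability $p=L/(4n)$, in which case it is drawn from $w_L$. All other days are flat.

Only the run containing day $i$ links $\mathcal F_i$ to the future. Hence $\beta(l)=0$ for $l\ge L$. That run is active with probability $p$. If it is inactive, the conditional law of the future is within $p$ of the unconditional law. So for $l<L$,

$$
\beta(l)\le2p\le\frac{L-1}n<\bar\beta(L-1)\le\bar\beta(l).
$$

Since $1/8\le Jp\le1/4$, exactly one run is active with probability at least $Jp(1-Jp)\ge7/64>2\delta$. Apply Lemma 5, with one event for each position of the active run. The statement about the order follows from (12). $\Box$

## 5 Investing from a track record

Some information about the market is indispensable. An investor who starts with none loses $\frac d2\log n$ in expected log wealth, to first order, even in a typical i.i.d. horse race (Rissanen (1986)). The information can, however, come from past prices.

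**Theorem 5** *Let $1\le n_0\le n$ and $0<\delta<1$. Suppose a market of $n_0+n$ identically distributed days has memory at most $\tau$. Let $D_0^*$ be the function $D^*$ of the first $n_0$ days, and put*

$$
r=r(\tau,\delta/4),\qquad\hat K=\{\mathbf b\in\mathcal B:\ D_0^*(\mathbf b)\le45r\}.
$$

*Run the $\mu_{\hat K}$-weighted portfolio on the last $n$ days, and let $S_n^*$ refer to those days. Outside an event of probability at most $\delta$,*

$$
\frac{S_n^*}{\hat S_n}\le\left[C\,\frac n{n_0}\,\tau\Big(1+\frac{\log(1/\delta)}d\Big)\right]^{d/2}.
$$

**Proof:** Both periods have memory at most $\tau$, and they share the portfolio $\bar{\mathbf b}$. Attach the index $0$ to objects of the first period. Then $D_0=(n_0/n)D$.

Apply Lemma 4 to the first period at radii $r$ and $1200r$, and to the second at radii $r$ and $r'=1200rn/n_0$. All four conclusions hold outside an event of probability at most $\delta$.

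By (iii) for the first period, $\hat K$ contains $\{D_0\le r\}$, which contains $K_r$. By (ii) for the second period, $\mathbf b^*\in\hat K$.

For $\mathbf b\in\hat K$, apply (4) to $\mathbf b,\mathbf b_0^*,\bar{\mathbf b}$. Bound the triple product by $\frac12\theta(\mathbf b,\mathbf b_0^*)^2+\frac12\theta(\bar{\mathbf b},\mathbf b_0^*)^2$, and sum over the first period. Lemma 1(b) gives

$$
-T_0(\mathbf b)\le\big(D_0^*(\mathbf b)-D_0^*(\bar{\mathbf b})\big)+\big(D_0^*(\mathbf b)+D_0^*(\bar{\mathbf b})\big)\le90r .
$$

Since $1200/13>90$, conclusion (i) shows that $\hat K$ does not meet $\{D_0=1200r\}$. The set $\hat K$ is convex and contains $\bar{\mathbf b}$. Hence it lies in $\{D_0\le1200r\}=K_{r'}$.

By (iii) for the second period, $D^*\le45r'$ on $\hat K$. Theorem 2 holds for every convex body and every sequence, so it applies to $\hat K$ and gives the result. $\Box$

**Remark:** The proof works for any $r\ge r(\tau,\delta/4)$. The investor may therefore put the fraction $1/(l(l+1))$ of his capital into the strategy with $r=2^ld$, for $l=1,2,\dots$. This single strategy uses neither $\tau$, nor $\delta$, nor the distribution. It satisfies Theorem 5 with an extra factor of at most $C\log^2\big(2\tau(1+d^{-1}\log(1/\delta))\big)$.

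## 6 Conclusion

For an investor who knows the one-day distribution of returns and accepts a small risk, the cost of hindsight depends on how long the market remembers. In the worst case it has the order found by Ordentlich and Cover, evaluated at an effective horizon. That horizon is $\min\{n,\tau\log(1/\delta)\}$ under bounded memory. At fixed risk, it is logarithmic in $n$ under geometric absolute regularity and a fractional power of $n$ under polynomial absolute regularity.

Two limitations remain. The absolute constants in the upper bounds are large, so the theorems give orders of magnitude and not usable option prices. Also, when $\delta$ is fixed and the number of assets grows, the bounds of Theorem 1 can differ by a factor as large as $(Cd)^{d/2}$. We have not determined which is closer to the truth in that regime.
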